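\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{An Elementary Proof of Shamir's Lower Bound\\for Linear Prediction with the Squared Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
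  We give a short proof of Shamir's lower bound on the excess risk of
  agnostic linear regression, over its whole parameter range and with the
  explicit constant $1/80$. The proof uses no hypothesis testing and no
  divergence between distributions. It rests on one observation: a sample of
  size $m$ misses at least half of a list of $2m$ examples, and the variances
  contributed by the missed entries add up.
\end{abstract}

\section{Introduction}

A basic question about the squared loss is how well one can compete with the
best linear predictor of bounded norm, knowing only that the data are bounded.
Call a distribution over examples $(\bx,y)\in\reals^d\times\reals$
\emph{valid} if $\norm{\bx}\leq 1$ and $|y|\leq Y$ almost surely, where
$\norm{\cdot}$ is the Euclidean norm. For such a distribution, write
\[
R(\bw)=\E[(\inner{\bw,\bx}-y)^2],\qquad
\Wcal=\{\bw:\norm{\bw}\leq B\},\qquad
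\bw^*\in\arg\min_{\bw\in\Wcal}R(\bw).
\]
An \emph{algorithm} receives $m$ i.i.d.\ examples and outputs a vector
$\hat{\bw}\in\reals^d$. It may be randomized, and its output may lie outside
$\Wcal$. It is judged by its expected excess risk
$\E[R(\hat{\bw})-R(\bw^*)]$.

\citet{shamir2015} proved a lower bound on this quantity which separates the
roles of $d$, $m$, $Y$ and $B$. The purpose of this note is to prove that
bound more simply. The relevant earlier work is as follows:
\begin{itemize}
  \item \emph{The Original Proof:} Shamir uses two constructions: a
      one-dimensional problem with a rare large instance, and a hypercube of
      biased coins. In each, a projection lemma turns excess risk into
      estimation error, and estimation is reduced to testing. The testing
      error is then bounded using Pinsker's inequality, the chain rule for the
      Kullback--Leibler divergence and a $\chi^2$ estimate, followed by a case
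      analysis of the parameters. We keep his division into two bounds, his
      idea of a rare large instance, and his use of a suitable number of basis
      vectors as instances.
  \item \emph{Later Uses of the Bound:} \citet{vaskevicius2023} and
      \citet{mourtada2021} use the bound to separate linear from non-linear
      predictors, and \citet[Appendix E]{arora2022} observe that it applies to
      outputs outside $\Wcal$. These papers rely on Shamir's argument, and we
      know of no other proof of the full statement.
  \item \emph{Randomly Labeled Lists:} Sampling from $2m$ randomly labeled
      points is the device behind the no-free-lunch theorem
      \citep[Chapter 5]{shalev2014}, and \citet{sridharan2012} uses it for
      linear losses. Closest to us, \citet[Section 7]{liang2015} use such
      lists to bound the minimax excess squared loss from below by a
      difference of two offset Rademacher complexities. Our second
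      construction is theirs, specialized to repeated basis vectors and
      analyzed directly.
\end{itemize}
What we add is the observation that both halves of Shamir's bound can be
realized by lists whose least squares solution is an \emph{affine function of
independent random signs}. A single variance computation then takes the place
of both testing arguments.

\section{Main Result}

The following is Theorem 1 of \citet{shamir2015}, in the numbering of the
arXiv version. It is stated there for $B\geq 2Y$, with an unspecified universal
constant.

\begin{theorem}\label{thm:main}
  Let $d,m\geq 1$ be integers, let $Y>0$, and let $B\geq Y/\sqrt{m}$. Every
  algorithm has, on some valid distribution,
  \[
  \E[R(\hat{\bw})-R(\bw^*)]~\geq~
  \frac{1}{80}\min\left\{Y^2,\frac{B^2+dY^2}{m},\frac{BY}{\sqrt{m}}\right\}.
  \]
\end{theorem}

The two parts of the middle term come from two things a sample can miss:
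\begin{itemize}
  \item One unseen \emph{instance} can halve the optimal predictor. This costs
      order $B^2/m$.
  \item Many unseen \emph{labels} each move the optimal predictor slightly.
      Together they cost order $Y^2/m$ per coordinate, for up to
      $\min\{d,m,B\sqrt{m}/Y\}$ coordinates.
\end{itemize}
The proof invokes none of the results cited above. In particular, it does not
delegate the testing arguments to the lemmas of Le Cam or Assouad, and it never
computes a likelihood. Its probabilistic ingredients are a union bound and the
second and fourth moments of a sum of random signs.

\section{Proof of \thmref{thm:main}}

We prove one lemma, apply it to two lists of examples, and take the better of
the two resulting bounds.

Both constructions have the following form. Let $N\geq 2m$, let $\bsigma$ be
uniform on $\{-1,+1\}^N$, and consider a list of $N$ examples whose $j$-th entry
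is determined by $\sigma_j$ alone. The data distribution $\Dcal_{\bsigma}$
picks an entry of the list uniformly at random. Below, $R$ and $\bw^*$ refer to
$\Dcal_{\bsigma}$, and expectations include the choice of $\bsigma$. It
suffices to bound the excess risk in this averaged sense, since some fixed
$\bsigma$ is at least as bad as the average.

\begin{lemma}\label{lem:unseen}
  Let $\bmu=\bv_0+\sum_{j=1}^N\sigma_j\bv_j$, where $\bv_0,\ldots,\bv_N$ are
  fixed vectors. Any estimate $\hat{\bmu}$, possibly randomized, computed from
  $m$ i.i.d.\ draws from $\Dcal_{\bsigma}$ satisfies
  \[
  \E\norm{\hat{\bmu}-\bmu}^2~\geq~\frac12\sum_{j=1}^N\norm{\bv_j}^2.
  \]
\end{lemma}
\begin{proof}
  Generate the sample by drawing $m$ uniform positions in the list,
  independently of $\bsigma$, and let $U$ be the set of positions never drawn.
  Condition on the drawn positions, their signs, and the internal randomness
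  of the estimate. Then $\hat{\bmu}-\bmu=\ba-\sum_{j\in U}\sigma_j\bv_j$ for a
  fixed vector $\ba$, while the signs in $U$ remain independent and uniform.
  So the conditional expectation of $\norm{\hat{\bmu}-\bmu}^2$ is
  $\norm{\ba}^2+\sum_{j\in U}\norm{\bv_j}^2$. The lemma follows because
  $\Pr(j\in U)\geq 1-m/N\geq 1/2$ for every $j$.
\end{proof}

In the first list only one sign matters, and it hides an instance.

\begin{theorem}\label{thm:instance}
  In the setting of \thmref{thm:main}, every algorithm has, on some valid
  distribution,
  \[
  \E[R(\hat{\bw})-R(\bw^*)]~\geq~\frac{1}{64}\min\left\{Y^2,\frac{B^2}{m}\right\}.
  \]
\end{theorem}
\begin{proof}
  Let $b=\min\{B,Y\sqrt{m}\}$ and $N=2m$. The list consists of $N-1$ copies of
  the example $(\be_1,b)/\sqrt{N-1}$, followed by $(\tau\be_1,0)$, where
  $\tau=(1-\sigma_N)/2\in\{0,1\}$. The distribution is valid since
  $N-1\geq m$, and
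  \[
  R(\bw)=\frac{(w_1-b)^2+\tau w_1^2}{2m}.
  \]
  This quadratic in $w_1$ has leading coefficient at least $1/(2m)$, and is
  minimized at
  \[
  \mu=\frac{b}{1+\tau}=\frac{3b}{4}+\sigma_N\frac{b}{4}~\in~[0,B].
  \]
  Thus we may take $\bw^*=\mu\be_1$, and \lemref{lem:unseen} gives
  \[
  \E[R(\hat{\bw})-R(\bw^*)]~\geq~\frac{\E[(\hat{w}_1-\mu)^2]}{2m}
  ~\geq~\frac{1}{2m}\cdot\frac12\left(\frac{b}{4}\right)^2~=~\frac{b^2}{64m}.
  \qedhere
  \]
\end{proof}

In the second list every sign hides a label.

\begin{theorem}\label{thm:labels}
  In the setting of \thmref{thm:main}, every algorithm has, on some valid
  distribution,
  \[
  \E[R(\hat{\bw})-R(\bw^*)]~\geq~
  \frac{1}{16}\min\left\{Y^2,\frac{dY^2}{m},\frac{BY}{\sqrt{m}}\right\}.
  \]
\end{theorem}
\begin{proof}
  Let $k=\lfloor\min\{m,d,B\sqrt{m}/Y\}\rfloor\geq 1$, $n=\lceil 2m/k\rceil$
  and $N=kn$, so that $2m\leq N\leq 3m$. Index the signs by pairs, and list the
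  examples $(\be_i,Y\sigma_{ij})$ for $1\leq i\leq k$ and $1\leq j\leq n$. This
  gives a valid distribution. Only the first $k$ coordinates of a predictor
  affect its risk, so we discard the others and work in $\reals^k$.

  Let $\bmu=\frac{Y}{n}\sum_{i,j}\sigma_{ij}\be_i$ be the vector of mean
  labels. Then $R(\bw)=R(\bmu)+\norm{\bw-\bmu}^2/k$. The distance from $\bmu$
  to $\Wcal$ is $(\norm{\bmu}-B)_+$, where $t_+=\max\{t,0\}$, and therefore
  \begin{equation}\label{eq:excess}
  k\left(R(\hat{\bw})-R(\bw^*)\right)~=~\norm{\hat{\bw}-\bmu}^2-(\norm{\bmu}-B)_+^2.
  \end{equation}
  By \lemref{lem:unseen}, the first term on the right has expectation at least
  $\frac12N(Y/n)^2=kY^2/(2n)$.

  For the second term, we use $(t-B)_+\leq t^2/(4B)$, which follows from
  $(t-2B)^2\geq 0$. Together with the Cauchy--Schwarz inequality and
  $\E[(\sum_j\sigma_{ij})^4]=n+3n(n-1)\leq 3n^2$, it yields
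  \[
  \E[(\norm{\bmu}-B)_+^2]~\leq~\frac{\E\norm{\bmu}^4}{16B^2}
  ~\leq~\frac{k\sum_{i}\E[\mu_i^4]}{16B^2}
  ~\leq~\frac{3}{16B^2}\left(\frac{kY^2}{n}\right)^2
  ~\leq~\frac{kY^2}{8n}.
  \]
  The last step holds because $kY^2/n=k^2Y^2/N\leq B^2m/N\leq B^2/2$. Taking
  expectations in \eqref{eq:excess} and dividing by $k$,
  \[
  \E[R(\hat{\bw})-R(\bw^*)]~\geq~\frac{3Y^2}{8n}~=~\frac{3kY^2}{8N}~\geq~\frac{kY^2}{8m}.
  \]
  Finally, $k\geq\frac12\min\{m,d,B\sqrt{m}/Y\}$, since
  $\lfloor t\rfloor\geq t/2$ for $t\geq 1$.
\end{proof}

It remains to put the two bounds together.

\begin{proof}[Proof of \thmref{thm:main}]
  Let $p$ and $q$ be the minima appearing in \thmref{thm:instance} and
  \thmref{thm:labels}, respectively. On one of the two distributions, the
  expected excess risk is at least $\max\{p/64,q/16\}\geq(p+q)/80$. Writing
  $M=\min\{Y^2,BY/\sqrt{m}\}$, we have
  \[
  p+q~\geq~\min\left\{M,\frac{B^2}{m}\right\}+\min\left\{M,\frac{dY^2}{m}\right\}
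  ~\geq~\min\left\{M,\frac{B^2+dY^2}{m}\right\}.\qedhere
  \]
\end{proof}

\end{document}
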